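\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,mathtools,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newcommand{\trunc}{\mathrm{T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vp}{\mathrm{vp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal sub-Gaussian variance proxy\\ for truncated Gaussian vectors and Ising ferromagnets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
We determine optimal constants in the bounded differences inequality for strongly dependent random variables. For a ferromagnetic Ising model in a positive field, the constant is the magnetization divided by the field. This is exact for the class of all Lipschitz functions, on every graph and at every temperature, as soon as the field is at least $3/2$ or at least the total coupling at a site. In any positive field it is exact for monotone functions, and for general functions it is exact up to an additive variance term, hence within a factor two. On $\mathbb Z^d$, the product of the optimal constant and the field converges to the spontaneous magnetization as the field vanishes. The bounds valid in any positive field also hold for totally positive Gaussian vectors truncated to a box, where they extend the one-dimensional formula of Barreto, Marchal and Arbel and their equivalence between symmetry and strict sub-Gaussianity. The proofs use correlation inequalities and need no estimate on mixing.

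\section{Introduction}

The inequalities of \citet{hoeffding} for sums and of \citet{mcdiarmid} for functions with bounded differences are Gaussian bounds on a moment generating function. The best constant in such a bound is known for several laws on the line, including the Bernoulli \citep{ks,bk}, the beta \citep{ma}, and the truncated Gaussian and exponential laws \citep{bma}. For dependent coordinates, even the existence of a constant that does not grow with the dimension is often unclear.

\begin{definition}\label{def}
The \textbf{optimal variance proxy} $\|Y\|_\vp^2$ of a real random variable $Y$ is the least $s^2$ such that
\[
\E[\exp(\lambda(Y-\E[Y]))]\le \exp(s^2\lambda^2/2)\qquad\text{for all }\lambda\in\R.
\]
For a random vector $X$ in $\R^n$, let $\|X\|_\vp^2$ be the supremum of $\|\theta\cdot X\|^2_\vp$ over unit vectors $\theta$. We call $X$ \emph{strictly} sub-Gaussian if this equals the largest eigenvalue of its covariance matrix.

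Given $c\in[0,\infty)^n$, a function $f$ on the support of $X$ is \emph{$c$-Lipschitz} if $|f(x)-f(y)|\le\sum_ic_i|x_i-y_i|$. The \textbf{optimal Lipschitz variance proxy} of $X$ is
\[
\|X\|_{\vp,c}^2\coloneqq\sup\{\|f(X)\|_\vp^2: f\text{ is $c$-Lipschitz}\}.
\]
\end{definition}

The last quantity is the best constant in McDiarmid's inequality for $X$, and is the subgaussian constant of \citet{bht}. By \citet{bg}, it is also the least $s^2$ for which $W_c^2\le 2s^2H$ holds, where $W_c$ is the Wasserstein distance to the law of $X$ for the cost $\sum_ic_i|x_i-y_i|$, and $H$ is the relative entropy. Throughout, inequalities between vectors and the operations $|x|$, $x_+$, $x\vee y$, $x\wedge y$ are coordinatewise. A function is \emph{monotone} if it is nondecreasing in all coordinates or nonincreasing in all coordinates.
\medskip

\noindent\textbf{Truncated random vectors and ferromagnets.}
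\citet{bma} propose the multivariate truncated Gaussian as a next case to study. Our starting point is a way of reading their result. Once the midpoint of the interval is moved to the origin, a truncated Gaussian or exponential law is a symmetric law tilted by a factor $e^{hx}$. If $m$ is its mean, both of their formulas say that the optimal variance proxy is $m/h$. So does the Kearns--Saul formula $\tanh(h)/h$ for a biased sign. Their key lemma, the concavity of $m$ in $h\ge0$, is the one-site case of the Griffiths--Hurst--Sherman (GHS) inequality \citep{ghs,emn}. This suggests that $m/h$ should also be the answer for interacting ferromagnets.

Gaussian concentration for such systems is known under Dobrushin's condition \citep{kulske} and under related coupling conditions \citep{marton,cckr}. Up to the critical point, it follows from the logarithmic Sobolev inequality of \citet{bd}, and on $\mathbb Z^d$ from finitary codings \citep{cgt}. These methods rely on some form of mixing, and their constants reflect it. For linear functions in zero field, the sharp bound goes back to \citet{newman75}. We are not aware of an earlier exact value of the Lipschitz constant for an interacting lattice model.
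\medskip

\noindent\textbf{Contributions.}
Let $X$ be a ferromagnetic Ising model with couplings $J_{ij}\ge0$, fields $h_i>0$ and means $m_i$. The main result, Theorem~\ref{thm:ising}, states that every $c$-Lipschitz function satisfies
\begin{equation}\label{eq:main}
\|f(X)\|_\vp^2\le\sum_{i=1}^n\frac{m_i}{h_i}\,c_i^2,\qquad\text{with equality for $c=h$ and $f(x)=h\cdot x$,}
\end{equation}
provided that $h_i\ge3/2$ for all $i$, or that $h_i\ge\sum_jJ_{ij}$ for all $i$. The first condition puts no restriction on the graph or the couplings. It covers metastable systems such as the Curie--Weiss model at very low temperature.

For arbitrary positive fields, Theorem~\ref{thm:ferro} gives \eqref{eq:main} for linear and for monotone functions. For general $f$ it gives \eqref{eq:main} with the additional term $\Var[c\cdot X]$, which at most doubles the bound. Whether this term can always be dropped is left open. Theorem~\ref{thm:ferro} applies equally to truncated Gaussian vectors, and it determines the exact asymptotics of the optimal constant at the first-order phase transition on $\mathbb Z^d$ (Theorem~\ref{thm:lattice}).

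The proofs have three steps. The GHS inequality makes the log-partition function jointly concave in the squared fields, which settles linear functions. The four functions theorem then reduces Lipschitz functions to linear ones, at the cost of one extra term. For Ising spins, that term is removed by a random pinning or by a coupling.
\medskip

\noindent\textbf{Outline.}
Section~\ref{sec:gauss} treats truncated Gaussian vectors and general ferromagnets. Section~\ref{sec:ising} contains the exact results for Ising models, and Section~\ref{sec:future} lists open questions. Appendices~\ref{app:gauss} and~\ref{app:ising} hold the remaining details for the two families.

\section{Truncated normal random vectors}\label{sec:gauss}

Let $X\sim\mathcal N(\mu,Q^{-1})$ in $\R^n$, where $Q_{ij}\le0$ for $i\ne j$. These are the Gaussian laws that are totally positive of order two \citep{kr}. Let $X_\trunc$ be $X$ conditioned on the box $\prod_i[z_i-r_i,z_i+r_i]$, with $0<r_i<\infty$, and set
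\[
h\coloneqq Q(\mu-z),\qquad m\coloneqq\E[X_\trunc]-z.
\]

\begin{theorem}\label{thm:gauss}
Suppose that $h>0$ or $h=0$. Let $f$ be $c$-Lipschitz, and define
\begin{equation}\label{eq:sc}
s_c^2\coloneqq\begin{cases}\sum_i c_i^2\,m_i/h_i&\text{if }h>0,\\ \Var[c\cdot X_\trunc]&\text{if }h=0.\end{cases}
\end{equation}
\begin{enumerate}
\item[(i)] If $f$ is linear or monotone, then $\|f(X_\trunc)\|_\vp^2\le s_c^2$. Equality holds for $f(x)=c\cdot x$ when $h=0$ or when $c$ is a multiple of $h$.
\item[(ii)] In general, $\|f(X_\trunc)\|_\vp^2\le s_c^2+\Var[c\cdot X_\trunc]\le 2s_c^2$.
\end{enumerate}
Moreover, whenever $h\ge0$ and $Q$ is irreducible, $X_\trunc$ is \emph{strictly} sub-Gaussian if and only if $z=\mu$.
\end{theorem}

If $h>0$ and $m_i/h_i$ does not depend on $i$, as in exchangeable or circulant models, then (i) gives $\|X_\trunc\|_\vp^2=m_1/h_1$. For $n=1$ this is the formula of \citet{bma} for a bounded interval. The case $h<0$ follows by reflection.

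The Gaussian structure enters only through the form of the density. By a \emph{ferromagnet} with field $y\in\R^n$ we mean a law
\begin{equation}\label{eq:ferro}
\Pp_y(dx)=e^{y\cdot x-V(y)}\,W(x)\prod_{i=1}^n\rho_i(dx_i),\qquad W(x)\coloneqq\exp\Big(\sum_{i<j}J_{ij}x_ix_j\Big).
\end{equation}
Here $J_{ij}=J_{ji}\ge0$, $J_{ii}=0$, and $V(y)$ normalizes the measure. Each $\rho_i$ is either $e^{-q_ix^2/2}\mathbf 1_{[-r_i,r_i]}(x)\,dx$ with $q_i\in\R$, or the Ising measure $\delta_{-1}+\delta_1$. The vector $X_\trunc-z$ has law $\Pp_h$ with $q_i=Q_{ii}$ and $J_{ij}=-Q_{ij}$ for $i\neq j$, while $q_i=0$ gives interacting truncated exponential variables. Parts (i) and (ii) are therefore a special case of the next statement.

\begin{theorem}\label{thm:ferro}
Let $X\sim\Pp_h$ be a ferromagnet with mean $m$, where $h>0$ or $h=0$. Define $s_c^2$ by \eqref{eq:sc} with $X$ in place of $X_\trunc$. Every linear or monotone $c$-Lipschitz function satisfies $\|f(X)\|_\vp^2\le s_c^2$, and
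\[
\|X\|_{\vp,c}^2\le s_c^2+\Var[c\cdot X]\le2s_c^2 .
\]
If $h=0$ or $c$ is a multiple of $h$, then $\|c\cdot X\|_\vp^2=s_c^2$.
\end{theorem}

We need three lemmas. Write $\E_y$ for the expectation under $\Pp_y$, $m(y)=\nabla V(y)$ for the mean and $\Sigma(y)=\nabla^2V(y)$ for the covariance matrix. The centered log-Laplace transform is
\[
\psi_y(\theta)\coloneqq V(y+\theta)-V(y)-\theta\cdot m(y).
\]
The first lemma collects the classical inequalities of Griffiths and GHS.

\begin{lemma}\label{lem:ghs}
For all $y\in\R^n$, $V(-y)=V(y)\le V(|y|)$. For $y\ge0$ and all $i,j,k$,
\[
\Sigma_{ij}(y)\ge0,\qquad\partial_i\partial_j\partial_kV(y)\le0 .
\]
For such $y$, moreover, $\Sigma_{ij}(y)>0$ if $J_{ij}>0$, and $\partial_i^3V(y)<0$ if $y_i>0$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:ghs}]
See Appendix~\ref{app:gauss}.
\end{proof}

In particular $m(0)=0$, and $m$ is nonnegative and nondecreasing on $[0,\infty)^n$. Each entry of $\Sigma$ is nonincreasing there, so Taylor's formula gives
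\begin{equation}\label{eq:up}
\psi_h(t)\le\tfrac12\,t\cdot\Sigma(h)t\qquad(h,t\ge0).
\end{equation}
The second lemma is a Kearns--Saul inequality for interacting variables.

\begin{lemma}\label{lem:concave}
Let $\varphi(y)=y^2$. If all $\rho_i$ are Ising measures, one may also take $\varphi(y)=\ln\cosh y$. For $h>0$ and $y\in\R^n$,
\begin{equation}\label{eq:tangent}
V(y)\le V(h)+\sum_i\frac{m_i(h)}{\varphi'(h_i)}\big(\varphi(y_i)-\varphi(h_i)\big).
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:concave}]
Fix $y>0$ and put $\omega_j=\varphi'(y_j)/\varphi''(y_j)>0$. We first show that
\begin{equation}\label{eq:row}
\Sigma(y)\,\omega\le m(y).
\end{equation}
If $\varphi(y)=y^2$, then $\omega=y$. The function $\tau\mapsto m_i(\tau y)$ is concave on $[0,1]$ by Lemma~\ref{lem:ghs} and vanishes at $0$. Its derivative at $1$ is thus at most its value at $1$, which is \eqref{eq:row}.

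If $\varphi=\ln\cosh$, use the path $\gamma_j(\tau)=\operatorname{artanh}(\tau\tanh y_j)$ from $0$ to $y$. It satisfies $\gamma'(1)=\omega$ and $\gamma_j''=2\tanh(\gamma_j)(\gamma_j')^2$. For Ising spins, $\partial_i\partial_j^2V=\partial_i(1-m_j^2)=-2m_j\Sigma_{ij}$. Lowering all fields but the $j$th to zero gives
\begin{equation}\label{eq:tanh}
m_j(\gamma)\ge\tanh\gamma_j\qquad(\gamma\ge0).
\end{equation}
Discarding the nonpositive terms $\gamma_j'\gamma_k'\,\partial_i\partial_j\partial_kV$ with $j\ne k$, we get
\[
\frac{d^2}{d\tau^2}m_i(\gamma(\tau))\le2\sum_j\Sigma_{ij}(\gamma)(\gamma_j')^2\big(\tanh\gamma_j-m_j(\gamma)\big)\le0,
\]
and \eqref{eq:row} follows as before.

Since $\Sigma(y)$ is symmetric with nonnegative entries, the inequality $2\theta_i\theta_j\le\theta_i^2\omega_j/\omega_i+\theta_j^2\omega_i/\omega_j$ and \eqref{eq:row} give
\begin{equation}\label{eq:schur}
\theta\cdot\Sigma(y)\theta\le\sum_i\frac{m_i(y)}{\omega_i}\theta_i^2\qquad(\theta\in\R^n).
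\end{equation}
In the variables $\zeta_i=\varphi(y_i)\in(0,\infty)$, the Hessian of $V$ has entries
\[
\frac{\Sigma_{ij}(y)-\mathbf 1_{i=j}\,m_i(y)/\omega_i}{\varphi'(y_i)\varphi'(y_j)}.
\]
By \eqref{eq:schur}, $V$ is concave in $\zeta$. It lies below its tangent planes, which proves \eqref{eq:tangent} for $y\ge0$. The general case follows from $V(y)\le V(|y|)$.
\end{proof}

Taking $\varphi(y)=y^2$ and $y=h+\theta$ in \eqref{eq:tangent} yields
\begin{equation}\label{eq:ks}
\psi_h(\theta)\le\sum_i\frac{m_i(h)}{2h_i}\,\theta_i^2\qquad(h>0,\ \theta\in\R^n).
\end{equation}

The third lemma passes from linear to nonlinear functions. It uses only the inequality $W(x)W(y)\le W(x\vee y)W(x\wedge y)$, through two standard results. The FKG inequality \citep{fkg} says that nondecreasing functions are nonnegatively correlated under every $\Pp_y$. The four functions theorem \citep{ad,kr} says that nonnegative functions with $F_1(x)F_2(y)\le F_3(x\vee y)F_4(x\wedge y)$ for all $x,y$ satisfy $\int F_1\int F_2\le\int F_3\int F_4$ for any product measure. The comparison with a dominating linear function in part (a) is in the spirit of \citet{newman80}. Part (b) parallels the use of the Pr\'ekopa--Leindler inequality by \citet{maurey}; see \citet{grst} for the link between the four functions theorem and transport.

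\begin{lemma}\label{lem:four}
\begin{enumerate}
\item[(a)] Let $f$ be nondecreasing and $c$-Lipschitz. Then $\ln\E_h[e^{\lambda(f-\E_h[f])}]\le\psi_h(\lambda c)$ for all $\lambda\in\R$.
\item[(b)] Let $u,v,w\in\R^n$, and let $G$ satisfy $G(x)-G(y)\le(v+w-u)\cdot(x-y)_+$ for all $x,y$. Then
\[
\ln\E_u[e^G]\le\E_v[G]+\psi_v(w).
\]
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:four}]
(a) The function $g(x)=c\cdot x-f(x)$ is nondecreasing. Let $\bar f,\bar g$ be the centered versions of $f,g$. For either sign of $\lambda$, the functions $e^{\lambda\bar f}$ and $\lambda\bar g$ are monotone in the same direction. By the FKG inequality,
\[
e^{\psi_h(\lambda c)}=\E_h[e^{\lambda\bar f}e^{\lambda\bar g}]\ge\E_h[e^{\lambda\bar f}(1+\lambda\bar g)]\ge\E_h[e^{\lambda\bar f}].
\]
(b) Take $F_3(x)=e^{(v+w)\cdot x}W(x)$, $F_4(x)=e^{u\cdot x}W(x)$, $F_1=e^GF_4$ and $F_2=e^{-G}F_3$. The hypothesis of the four functions theorem holds because $x\vee y=y+(x-y)_+$ and $x\wedge y=x-(x-y)_+$. Its conclusion reads
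\[
\E_u[e^G]\;\E_v[e^{w\cdot X-G}]\le\E_v[e^{w\cdot X}].
\]
By Jensen's inequality, the second factor is at least $\exp(w\cdot m(v)-\E_v[G])$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ferro}]
We treat the three classes of functions in turn.
\smallskip

\noindent\textbf{Case $f$ linear.} Let $f(x)=\theta\cdot x$, so that $|\theta|\le c$. If $h>0$, the bound is \eqref{eq:ks}. Since $V$ is even, $\psi_h(-2h)=2h\cdot m$. Hence $\|h\cdot X\|_\vp^2\ge h\cdot m=s_h^2$, and equality holds when $c$ is a multiple of $h$. If $h=0$, Lemma~\ref{lem:ghs} and \eqref{eq:up} give $\psi_0(\lambda\theta)\le\psi_0(|\lambda\theta|)\le\lambda^2\Var[c\cdot X]/2$. This is optimal for $\theta=c$, because a variance proxy is at least the variance.
\smallskip

\noindent\textbf{Case $f$ monotone.} Apply Lemma~\ref{lem:four}(a) to $f$ or $-f$, and then the linear case.
\smallskip

\noindent\textbf{Case $f$ general.} Fix $\lambda\in\R$, and put $t=|\lambda|c$ and $G(x)=\lambda f(x)+t\cdot x$. Then
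\begin{equation}\label{eq:G}
G(x)-G(y)\le2t\cdot(x-y)_+,
\end{equation}
and a change of field gives the identity
\begin{equation}\label{eq:split}
\ln\E_h[e^{\lambda(f-\E_h[f])}]=\psi_h(-t)+\ln\E_{h-t}[e^G]-\E_h[G].
\end{equation}
By Lemma~\ref{lem:four}(b) with $(u,v,w)=(h-t,h,t)$,
\begin{equation}\label{eq:two}
\ln\E_h[e^{\lambda(f-\E_h[f])}]\le\psi_h(-t)+\psi_h(t).
\end{equation}
The first term is at most $\lambda^2s_c^2/2$ by the linear case, and the second is at most $\lambda^2\Var[c\cdot X]/2$ by \eqref{eq:up}. Finally, $\Var[c\cdot X]\le\|c\cdot X\|_\vp^2\le s_c^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Only the last assertion remains. If $z=\mu$, then $h=0$. For a unit vector $\theta$, part (i) bounds $\|\theta\cdot X_\trunc\|_\vp^2$ by $|\theta|\cdot\Sigma(0)|\theta|$, which is at most the largest eigenvalue of $\Sigma(0)$.

If $z\ne\mu$, some $h_i$ is positive. By Lemma~\ref{lem:ghs}, $\Sigma(h)$ is a nonnegative irreducible matrix, so its largest eigenvalue has a unit eigenvector $\theta>0$. The third cumulant of $\theta\cdot X_\trunc$ is at most $\theta_i^3\partial_i^3V(h)<0$. Thus $\psi_h(\lambda\theta)>\lambda^2\,\theta\cdot\Sigma(h)\theta/2$ for small $\lambda<0$, and $X_\trunc$ is not strictly sub-Gaussian.
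\end{proof}

Inequality \eqref{eq:two} uses neither symmetry nor the GHS inequality. For any law that is totally positive of order two, it shows that Hoeffding's inequality implies McDiarmid's: $\|X\|_{\vp,c}^2\le2\|c\cdot X\|_\vp^2$.

\section{Ising random vectors}\label{sec:ising}

From now on every $\rho_i$ is $\delta_{-1}+\delta_1$. Then \eqref{eq:ferro} is the ferromagnetic Ising model on an arbitrary finite weighted graph, with the inverse temperature absorbed in the couplings and the field.

\begin{theorem}\label{thm:ising}
Let $X\sim\Pp_h$ be an Ising ferromagnet with field $h>0$ and mean $m$. Assume one of the following:
\[
\text{\rm(A)}\quad h_i\ge\tfrac32\ \text{ for all }i,\qquad\qquad\text{\rm(B)}\quad h_i\ge\sum_jJ_{ij}\ \text{ for all }i.
\]
Then, for all $c\ge0$,
\[
\|X\|_{\vp,c}^2\le\sum_i\frac{m_i}{h_i}\,c_i^2,
\]
with equality when $c$ is a multiple of $h$. Under {\rm(B)}, moreover, the function $-c\cdot x$ has the largest centered moment generating function among $c$-Lipschitz functions $f$:
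\begin{equation}\label{eq:extremal}
\E\big[e^{\lambda(f(X)-\E[f(X)])}\big]\le\E\big[e^{-\lambda c\cdot(X-m)}\big]\qquad\text{for all }\lambda\ge0.
\end{equation}
\end{theorem}

In the equivalent transport inequality with $c=h$, equality is attained by the model with reversed field, $\Pp_{-h}$.

To state the consequence on the lattice, let $\Pp_{\beta,h}$ be the Gibbs measure of the nearest-neighbor model on $\mathbb Z^d$ with coupling $\beta\ge0$ and constant field $h$. It is unique if $h>0$, or if $h=0$ and $\beta<\beta_c$; see \citet{fv} for this and the other standard facts used below. Let $M(h)=\E_{\beta,h}[X_0]$ be the magnetization and $M^*=M(0+)$ the spontaneous magnetization. Let $C(\beta,h)$ be the least $C$ such that $\|f(X)\|_\vp^2\le C\sum_ic_i^2$ for all $c$ and all $c$-Lipschitz functions of finitely many spins.

\begin{theorem}\label{thm:lattice}
For all $d\ge1$, $\beta\ge0$ and $h>0$,
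\[
\frac{M(h)}h\le C(\beta,h)\le\frac{M(h)}h+M'(h)\le\frac{2M(h)-M^*}h .
\]
In particular, $\lim_{h\downarrow0}h\,C(\beta,h)=M^*$. If $h\ge\min(3/2,2d\beta)$, then
\[
C(\beta,h)=\frac{M(h)}h .
\]
For $\beta<\beta_c$, we have $\chi\le C(\beta,0)\le2\chi$, where $\chi=\sum_j\E_{\beta,0}[X_0X_j]$.
\end{theorem}

For example, in the critical planar model $M(h)$ is of order $h^{1/15}$ as $h\downarrow0$ \citep{cgn}, so $C(\beta_c,h)$ is of order $h^{-14/15}$. Theorem~\ref{thm:lattice} is deduced from Theorems~\ref{thm:ferro} and~\ref{thm:ising} in Appendix~\ref{app:lattice}.

\begin{proof}[Proof of Theorem~\ref{thm:ising}]
The lower bound for $c$ a multiple of $h$ is part of Theorem~\ref{thm:ferro}. For the upper bound, let $f$ be $c$-Lipschitz. Since $-f$ is also $c$-Lipschitz, it is enough to consider $\lambda\ge0$. Put $t=\lambda c$.
\smallskip

\noindent\textbf{Case (A).} Inequality \eqref{eq:ks} is an equality at $\theta=-2h$, so it leaves no room for the term $\psi_h(t)$ in \eqref{eq:two}. We remove this term at the sites where $t_i$ is large, and absorb it at the other sites. The removal rests on the next lemma, which trades a decrease of the field for a contraction of the Lipschitz constants. The random set in its proof is the one used in the field dynamics of \citet{cfyz}.

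\begin{lemma}\label{lem:pin}
Let $G$ satisfy \eqref{eq:G}, let $\delta\in[0,\infty)^n$, and put $\eta_i=\Pp_h(X_i=-1)+e^{-2\delta_i}\Pp_h(X_i=1)$. There is a function $\tilde G\ge G$ such that
\[
\E_{h-\delta}[\tilde G]\le\E_h[G]\qquad\text{and}\qquad\tilde G(x)-\tilde G(y)\le\sum_i2\eta_it_i(x_i-y_i)_+ .
\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:pin}]
Sample $X\sim\Pp_h$. Form a random set $S$ by including each site with $X_i=1$ independently with probability $1-e^{-2\delta_i}$. Then $i\notin S$ with probability $\eta_i$. For a fixed value of $S$, the joint probability of $(x,S)$ is proportional to
\[
\Pp_h(x)\,\mathbf 1\{x=1\text{ on }S\}\prod_ie^{-\delta_i(1+x_i)}.
\]
So the law of $X$ given $S$ is $\Pp_{h-\delta}$ conditioned on the increasing event $\{x=1\text{ on }S\}$.

Let $x^S$ be $x$ with its coordinates in $S$ set to $1$, and define $\tilde G(x)=\E[G(x^S)]$, the average being over $S$. By \eqref{eq:G}, $G$ is nondecreasing, so $\tilde G\ge G$. For each fixed $S$, the FKG inequality gives
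\[
\E_{h-\delta}[G(X)\mid X=1\text{ on }S]=\E_{h-\delta}[G(X^S)\mid X=1\text{ on }S]\ge\E_{h-\delta}[G(X^S)].
\]
Averaging over $S$ proves the first inequality. The second is the average of $G(x^S)-G(y^S)\le\sum_{i\notin S}2t_i(x_i-y_i)_+$.
\end{proof}

Let $G(x)=\lambda f(x)+t\cdot x$ and $I=\{i:t_i\ge8/5\}$. Choose
\[
(\delta_i,w_i)=(1,0)\ \text{ for }i\in I,\qquad(\delta_i,w_i)=(0,t_i)\ \text{ for }i\notin I.
\]
By \eqref{eq:tanh} and (A), $\Pp_h(X_i=-1)\le e^{-3}$. For $i\in I$ we thus have $\eta_i\le e^{-3}+e^{-2}<3/16$, and $2\eta_it_i\le\frac38t_i\le t_i-1$. For $i\notin I$ we have $\eta_i=1$. In both cases $2\eta_it_i\le t_i-\delta_i+w_i$. Hence Lemma~\ref{lem:four}(b) applies to $\tilde G$ with $u=h-t$ and $v=h-\delta$, and
\[
\ln\E_{h-t}[e^G]\le\ln\E_{h-t}[e^{\tilde G}]\le\E_{h-\delta}[\tilde G]+\psi_{h-\delta}(w)\le\E_h[G]+\psi_{h-\delta}(w).
\]
Together with \eqref{eq:split}, this gives
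\begin{equation}\label{eq:improved}
\ln\E_h[e^{\lambda(f-\E_h[f])}]\le\psi_h(-t)+\psi_{h-\delta}(w).
\end{equation}

For $a>0$ and $\tau\in\R$, let
\[
b_a(\tau)\coloneqq\ln\cosh(a+\tau)-\ln\cosh a-\tau\tanh a\ge0
\]
be the centered log-Laplace transform of a single spin in the field $a$. Lemma~\ref{lem:concave} with $\varphi=\ln\cosh$ says that
\[
\psi_y(\theta)\le\sum_i\frac{m_i(y)}{\tanh y_i}\,b_{y_i}(\theta_i)\qquad(y>0,\ \theta\in\R^n).
\]
Apply this to both terms of \eqref{eq:improved}. We have $h-\delta>0$ and $m(h-\delta)\le m$, and $\delta_i=0$ wherever $w_i\ne0$. The right-hand side of \eqref{eq:improved} is therefore at most
\begin{equation}\label{eq:sum}
\sum_{i\in I}\frac{m_i}{\tanh h_i}\,b_{h_i}(-t_i)+\sum_{i\notin I}\frac{m_i}{\tanh h_i}\big(b_{h_i}(-t_i)+b_{h_i}(t_i)\big).
\end{equation}
Inequality \eqref{eq:ks} for one spin gives $b_a(-\tau)\le\tau^2\tanh(a)/(2a)$. Lemma~\ref{lem:numeric} in Appendix~\ref{app:ising} gives the same bound for $b_a(-\tau)+b_a(\tau)$ when $a\ge3/2$ and $0\le\tau\le8/5$. So \eqref{eq:sum} is at most $\sum_im_it_i^2/(2h_i)$, as required.
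\smallskip

\noindent\textbf{Case (B).} By \eqref{eq:ks}, it is enough to prove \eqref{eq:extremal}. Let $\nu$ be the probability measure proportional to $e^{\lambda f}\Pp_h$. We show that
\begin{equation}\label{eq:derivative}
\E_\nu[f]-\E_h[f]\le c\cdot\big(m(h)-m(h-t)\big).
\end{equation}
The two sides are the logarithmic derivatives in $\lambda$ of the two sides of \eqref{eq:extremal}, so \eqref{eq:extremal} follows by integration.

We modify the monotone coupling of \citet{holley}. Call a quadruple $(X^-,X^+,Y,X)$ of random configurations \emph{balanced} if $X$ and $Y$ both lie between $X^-$ and $X^+$, and
\begin{equation}\label{eq:balanced}
\E[X\mid\mathcal F]\ge\tfrac12(X^-+X^+),\qquad\text{where }\mathcal F=\sigma(X^-,X^+,Y).
\end{equation}
A \emph{heat-bath update} at a site resamples that spin from its conditional law given the others.

\begin{lemma}\label{lem:couple}
Under {\rm(B)}, heat-bath updates at a site $i$ of $X^-,X^+,Y,X$, for the respective laws $\Pp_{h-t},\Pp_{h+t},\nu,\Pp_h$, can be coupled so that a balanced quadruple remains balanced.
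\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Put $p(y)=(1+\tanh y)/2$, and define the $\mathcal F$-measurable quantities
\[
a=h_i+\tfrac12\sum_jJ_{ij}(X_j^++X_j^-),\qquad k=\tfrac12\sum_jJ_{ij}(X_j^+-X_j^-)\ge0.
\]
The update of $X^\pm$ produces $+1$ with probability $p^\pm=p(a\pm(k+t_i))$. For $X$ this probability is $p^X=p(\ell)$, where $\ell=h_i+\sum_jJ_{ij}X_j\in[a-k,a+k]$. For $Y$ it is some $\mathcal F$-measurable $p^Y\in[p^-,p^+]$, because $\lambda f$ changes the local field by at most $t_i$.

Let $U,U',U''$ be fresh independent uniform variables on $[0,1]$. If $U\le p^-$, set all four spins at $i$ to $+1$. If $U>p^+$, set them all to $-1$. Otherwise set $X_i^\pm=\pm1$, and let
\[
Y_i=1\iff U'\le\frac{p^Y-p^-}{p^+-p^-},\qquad X_i=1\iff U''\le\frac{p^X-p^-}{p^+-p^-}.
\]
Each configuration undergoes its heat-bath update, and the order is preserved.

The new triple $(X^-,X^+,Y)$ is measurable with respect to $\mathcal F'=\mathcal F\vee\sigma(U,U')$, so it suffices to check \eqref{eq:balanced} given $\mathcal F'$. The old $X$ has the same conditional law given $\mathcal F'$ as given $\mathcal F$. This settles the sites $j\ne i$. At $i$, only the third alternative needs checking, and there the requirement is $\E[p(\ell)\mid\mathcal F]\ge(p^-+p^+)/2$.

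By (B), $a-k=h_i+\sum_jJ_{ij}X_j^-\ge0$. So $p$ is concave and increasing on $[a-k,a+k]$, and lies above its chord there. Since $\E[\ell\mid\mathcal F]\ge a$ by \eqref{eq:balanced},
\[
\E[p(\ell)\mid\mathcal F]\ge\frac{p(a-k)+p(a+k)}2\ge\frac{p^-+p^+}2 .
\]
The last step holds because $\tanh(a+r)+\tanh(a-r)=2\sinh(2a)/(\cosh2a+\cosh2r)$ is nonincreasing in $r\ge0$ when $a\ge0$.
\end{proof}

Consider a balanced quadruple. On the event $X_i^-=X_i^+$, both $|X_i-Y_i|$ and $X_i-X_i^-$ vanish. On its complement $\E[X_i\mid\mathcal F]\ge0$, and therefore
\[
\E[\,|X_i-Y_i|\mid\mathcal F]=1-Y_i\,\E[X_i\mid\mathcal F]\le1+\E[X_i\mid\mathcal F]=\E[X_i-X_i^-\mid\mathcal F].
\]
It follows that $\E[f(Y)]-\E[f(X)]\le c\cdot\E[X-X^-]$. Now start from four equal deterministic configurations, and update the sites cyclically as in Lemma~\ref{lem:couple}. The four marginal laws converge to $\Pp_{h-t},\Pp_{h+t},\nu,\Pp_h$. Passing to the limit gives \eqref{eq:derivative}, which completes the proof of Theorem~\ref{thm:ising}.
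\end{proof}

\section{Future research directions}\label{sec:future}

The ratio of mean to field governs the concentration of a ferromagnet as it does that of a single truncated variable. The results above leave a gap of at most a factor two in one situation: nonmonotone functions, when the spins are continuous or when neither (A) nor (B) holds. We conjecture that \eqref{eq:extremal} holds for every Ising ferromagnet with $h\ge0$. This would close the gap for Ising spins, and would give $C(\beta,0)=\chi$ for $\beta<\beta_c$. The obstacle in Lemma~\ref{lem:couple} is that a spin may see a negative local field.

For truncated Gaussian vectors, it remains to treat fields $Q(\mu-z)$ and off-diagonal entries of $Q$ whose signs cannot be made consistent by reflecting coordinates. The GHS inequality is then unavailable. Another natural question is whether \eqref{eq:main} has an analogue for spins with values in a sphere, where there is no order to support Lemma~\ref{lem:four}.

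\appendix

\section{Proofs for truncated Gaussian random vectors}\label{app:gauss}

We follow the four-copy argument of \citet{em}, checking that it applies to truncated Gaussian weights and keeping track of strict inequalities.

\begin{proof}[Proof of Lemma~\ref{lem:ghs}]
Since each $\rho_i$ is even and $J_{ij}\ge0$, the function $e^{V(y)}$ is even and its power series has nonnegative coefficients. This proves the first assertion.

Consider the orthogonal change of variables in $\R^4$
\begin{align*}
\xi_0&=\tfrac12(x^{(1)}+x^{(2)}+x^{(3)}+x^{(4)}),&\xi_1&=\tfrac12(x^{(1)}+x^{(2)}-x^{(3)}-x^{(4)}),\\
\xi_2&=\tfrac12(x^{(1)}-x^{(2)}+x^{(3)}-x^{(4)}),&\xi_3&=\tfrac12(-x^{(1)}+x^{(2)}+x^{(3)}-x^{(4)}),
\end{align*}
and let $\hat\rho_i$ be the image of $\rho_i^{\otimes4}$. We claim that every monomial in $\xi$ has a nonnegative integral against $\hat\rho_i$, and that the integral of $\xi_0\xi_1\xi_2\xi_3$ is positive.

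The eight numbers $\pm2x^{(k)}$ are the sums $\pm\xi_0\pm\xi_1\pm\xi_2\pm\xi_3$ with an odd number of minus signs. Changing the signs of two coordinates of $\xi$ thus permutes the $x^{(k)}$ up to sign, and preserves $\hat\rho_i$. So a monomial integrates to zero unless its four exponents have the same parity. Only the case of odd exponents needs an argument. The same description gives
\begin{equation}\label{eq:max}
2\max_k|x^{(k)}|=\begin{cases}\sum_k|\xi_k|&\text{if }\xi_0\xi_1\xi_2\xi_3<0,\\ \sum_k|\xi_k|-2\min_k|\xi_k|&\text{if }\xi_0\xi_1\xi_2\xi_3>0.\end{cases}
\end{equation}

\noindent\textbf{Case of a truncated Gaussian weight.} The density of $\hat\rho_i$ is $\exp(-q_i\sum_k\xi_k^2/2)\,\mathbf 1\{\max_k|x^{(k)}|\le r_i\}$. Fix the absolute values $|\xi_k|$. By \eqref{eq:max}, the density is at least as large when the product of the $\xi_k$ is positive as when it is negative. It is strictly larger on a set of positive measure. The claim follows.
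\smallskip

\noindent\textbf{Case of an Ising spin.} The $\xi_k$ are integers. A negative product would give four nonzero integers with $\sum_k|\xi_k|=2$, which is impossible. The point $\xi=(1,1,1,1)$ has positive mass. The claim follows again.
\smallskip

Now take four independent samples from $\Pp_y$, with $y\ge0$, and let $\xi^i\in\R^4$ be the transform of their $i$th coordinates. With respect to $\prod_i\hat\rho_i$, the joint density is proportional to
\[
\exp\Big(\sum_{i<j}J_{ij}\,\xi^i\cdot\xi^j+2\sum_iy_i\,\xi^i_0\Big).
\]
Expanding the exponential writes the expectation of any monomial as a sum of nonnegative terms. On the other hand, independence of the four samples gives
\[
\E[\xi_1^i\xi_1^j]=\Sigma_{ij}(y),\qquad\E[\xi_1^i\xi_2^j\xi_3^k]=-\tfrac12\,\partial_i\partial_j\partial_kV(y).
\]
This proves the two inequalities. The term $J_{ij}\xi_1^i\xi_1^j$ of the expansion contributes a positive amount to the first expectation when $J_{ij}>0$. The term $2y_i\xi_0^i$ does the same for the second when $i=j=k$ and $y_i>0$.
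\end{proof}

\section{Proofs for Ising random vectors}\label{app:ising}

\begin{lemma}\label{lem:numeric}
For $a\ge3/2$ and $0\le\tau\le8/5$, we have $b_a(\tau)+b_a(-\tau)\le\tau^2\tanh(a)/(2a)$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:numeric}]
The left-hand side equals $\ln(1+\sinh^2\tau/\cosh^2a)$. Since $e^x\ge1+x+x^2/2$ for $x\ge0$, it is enough to show that
\[
\Big(\frac{\sinh\tau}\tau\Big)^2\le\frac{\sinh2a}{4a}+\frac{\sinh^2a}{8a^2}\,\tau^2 .
\]
The right-hand side increases with $a$. As $\sinh3>10$ and $\sinh^2(3/2)>9/2$, it is at least $5/3+\tau^2/4$. The left-hand side is a power series in $\tau^2$ with positive coefficients, so it is convex in $\tau^2$, and only the endpoints need checking. At $\tau=0$ it equals $1<5/3$. At $\tau=8/5$ we have $\sinh\tau<12/5$, so it is less than $9/4<5/3+16/25$.
\end{proof}

\subsection{Passing to the infinite lattice}\label{app:lattice}

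\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
\textbf{Upper bounds for $h>0$.} Consider the model on the torus $(\mathbb Z/N\mathbb Z)^d$, $N\ge3$, with magnetization $M_N(h)$. By uniqueness of the Gibbs measure, it converges locally to $\Pp_{\beta,h}$ as $N\to\infty$. The functions $M_N$ are concave on $(0,\infty)$ by Lemma~\ref{lem:ghs}. Their limit $M$ is differentiable there by the Lee--Yang theorem, so $M_N'(h)\to M'(h)$.

On the torus, $\Sigma$ is symmetric, its entries are nonnegative, and all its row sums equal $M_N'(h)$. Hence $\Var[c\cdot X]\le M_N'(h)\sum_ic_i^2$. Apply Theorem~\ref{thm:ferro} to a function of finitely many spins and let $N\to\infty$. This gives $C(\beta,h)\le M(h)/h+M'(h)$, and concavity gives $hM'(h)\le M(h)-M^*$. If $h\ge\min(3/2,2d\beta)$, then (A) or (B) holds on the torus, and Theorem~\ref{thm:ising} gives $C(\beta,h)\le M(h)/h$ in the same way.
\smallskip

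\noindent\textbf{Lower bound for $h>0$.} Let $\Lambda$ be a cube, $\partial\Lambda$ the set of edges leaving it, and $L=\sum_{i\in\Lambda}X_i$. Given the spins outside $\Lambda$, the expectation of $e^{-2hL}$ is the ratio of the partition functions in $\Lambda$ with fields $-h$ and $h$. Reversing all spins in $\Lambda$ shows that this ratio is at least $e^{-2\beta|\partial\Lambda|}$. Therefore
\[
2hM(h)|\Lambda|-2\beta|\partial\Lambda|\le\ln\E_{\beta,h}\big[e^{-2h(L-\E_{\beta,h}[L])}\big]\le2h^2C(\beta,h)|\Lambda|.
\]
Letting $\Lambda$ increase to $\mathbb Z^d$ gives $C(\beta,h)\ge M(h)/h$.
\smallskip

\noindent\textbf{Case $h=0$.} The models on cubes with free boundary conditions converge locally to $\Pp_{\beta,0}$. By Griffiths' inequality, the row sums of their covariance matrices are at most $\chi$. Theorem~\ref{thm:ferro} then gives $C(\beta,0)\le2\chi$. Conversely, $C(\beta,0)\ge\Var[L]/|\Lambda|$, which tends to $\chi$.
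\end{proof}

\end{document}
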